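\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\widehat{\Theta}_t}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\small\bf PARAMETER ESTIMATION FOR FRACTIONAL ORNSTEIN-UHLENBECK PROCESSES: ARBITRARY DRIFT MATRIX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pathwise least squares estimator $\hT$ of the matrix $\Theta$ in $dX_t=\Theta X_tdt+dB_t$, where $B$ is a $d$-dimensional fractional Brownian motion with Hurst index $H\in(\frac14,1)$. For $d=1$ and a positive drift, it is known to be strongly consistent and asymptotically Cauchy. We treat every real matrix $\Theta$. We compute the almost sure limit of $\hT$, characterize consistency, and obtain a limit law at exponential speed whenever $\Theta$ has an eigenvalue with positive real part, even if $\hT$ is inconsistent. When $\hT$ is consistent, each positive eigenvalue obeys a Cauchy limit theorem whose scale is explicit and free of $H$.
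\end{abstract}

\section{Introduction}
Let $X=\{X_t,\ t\ge0\}$ be the $\R^d$-valued Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=\Theta X_tdt+dB_t,
\end{equation}
where the coordinates of $B$ are independent fractional Brownian motions with Hurst index $H$, and $\Theta$ is an unknown real $d\times d$ matrix. The least squares estimator (LSE) built from the path on $[0,t]$ is
\begin{equation}\label{LSE}
\hT=\Big(\int_0^tdX_s\,X_s^\top\Big)S_t^{-1},\qquad S_t=\int_0^tX_sX_s^\top ds .
\end{equation}
The first integral is the limit of the integrals along dyadic polygonal interpolations, which is the Young integral if $H>\frac12$. We assume throughout that $H\in(\frac14,1)$ if $d\ge2$ and that $H\in(0,1)$ if $d=1$. This is the range in which the limit exists \cite{CQ}. We call $\Theta$ \emph{regular} if each of its eigenvalues with positive real part has geometric multiplicity one.

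We begin with what is known for martingale noise. The Cauchy limit for a scalar explosive model is classical, see Anderson \cite{An}, who also studied vector autoregressions, and Basawa and Scott \cite{BS}. For Brownian noise and the It\^o integral, Basak and Lee \cite{BL} proved strong consistency when the explosive eigenvalues are distinct, and Lin and Lototsky \cite{LL} studied the limit laws for second-order equations. In discrete time, Nielsen \cite{Ni} showed that least squares is inconsistent when an explosive root has several independent eigenvectors. Phillips and Magdalinos \cite{PM} developed limit theory for such common roots.

For fractional noise, the scalar ergodic case was treated by Hu and Nualart \cite{HN} with a Skorohod integral. For $d=1$, $\Theta=\theta>0$ and $H>\frac12$, Belfadli, Es-Sebaiy and Ouknine \cite{BEO} proved that the estimator (\ref{LSE}) satisfies
\begin{equation}\label{old}
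\widehat\theta_t\longrightarrow\theta\ \mbox{ a.s.},\qquad e^{\theta t}(\widehat\theta_t-\theta)\law2\theta\,\mathcal C(1),
\end{equation}
where $\mathcal C(1)$ is a standard Cauchy variable. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} extended (\ref{old}) to all $H\in(0,1)$ and to other Gaussian noises, and there are versions with an unknown constant or periodic mean \cite{EE,SW}. All these results are scalar. The works known to us on a full drift matrix under fractional noise, such as \cite{QX,Ma}, concern stable matrices.

Our aim is to extend both parts of (\ref{old}) to all matrices. Stable, imaginary and explosive eigenvalues may be present together, with arbitrary Jordan blocks. The results are the following.
\begin{itemize}
\item The LSE always converges almost surely, to an explicit and possibly random matrix. It is consistent if and only if $\Theta$ is regular and has no eigenvalue with negative real part (Theorem \ref{as}).
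\item On the subspace along which the path explodes, $(\hT-\Theta)e^{\Theta t}$ always has a nondegenerate mixed normal limit (Theorem \ref{matrix}).
\item The estimator $\widehat\theta_t$ of any eigenvalue $\theta>0$ has an explicit limit law (Theorem \ref{cauchy}). If the LSE is consistent and $\theta$ has algebraic multiplicity $k$, then
\begin{equation}\label{new}
e^{\theta t}(\widehat\theta_t-\theta)^k\law(2\theta)^k\prod_{\theta_i\ne\theta}\Big|\frac{\theta+\theta_i}{\theta-\theta_i}\Big|\ \mathcal C(1),
\end{equation}
where $\theta_i$ runs over the eigenvalues with positive real part, counted with multiplicity. For a repeated eigenvalue of a normal matrix, a Student law replaces the Cauchy law.
\item If $H$ is known, the bias of the LSE can be removed for every regular $\Theta$ (Theorem \ref{corr}).
\end{itemize}
For $d=1$, (\ref{new}) is (\ref{old}). A linear change of coordinates conjugates both $\Theta$ and $\hT$, so (\ref{new}) also holds if $B$ is multiplied by an unknown invertible matrix. We do not study the slower fluctuations of $\hT$ in the non-explosive directions.

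Several ideas come from the autoregressive literature. The splitting of the regressors according to the spectrum is that of Lai and Wei \cite{LW}, and the scaling frequency by frequency is that of Chan and Wei \cite{CW}. The stationary component created by repeated explosive roots appears in \cite{Ni,PM}. The martingale estimates of these papers are not available here. We use pathwise bounds, the ergodic theorem and a small ball inequality for Gaussian polynomials instead.

Section 2 collects the facts that we need on integration with respect to $B$ and decomposes the solution. Section 3 deals in turn with consistency, the asymptotic distribution and the correction of the bias.

\section{Preliminaries}
We take $B$ to be indexed by $\R$. We write $|\cdot|$ for Euclidean and operator norms and $M^*$ for the conjugate transpose. Blocks of size zero are to be omitted. The notation $a_t\preceq t^\gamma$ means that, almost surely, $|a_t|=O(t^{\gamma+\varepsilon})$ for every $\varepsilon>0$. If $a_t$ depends on further time variables in $[0,t]$, the bound is uniform in them.

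\paragraph{Wiener integrals.} Let $f$ be a deterministic, piecewise $\mathcal C^1$ matrix function which decays exponentially together with its derivative. Then $\int fdB$ is defined by integration by parts. With $\widehat f(\lambda)=\int e^{i\lambda s}f(s)ds$, the spectral representation of $B$ gives
\begin{equation}\label{iso}
\E\Big[\Big(\int f_1dB\Big)\Big(\int f_2dB\Big)^*\Big]=\int_\R\widehat f_1\widehat f_2^{\,*}d\mu,\qquad\mu(d\lambda)=c_H|\lambda|^{1-2H}d\lambda,
\end{equation}
for a constant $c_H>0$. As $\mu$ has no atoms, the shift $B\mapsto B_{1+\cdot}-B_1$ is ergodic.

\paragraph{Pathwise integrals.} The iterated integrals $\mathbb B_{a,b}=\int_a^bdB_s(B_s-B_a)^\top$ exist as locally uniform limits along dyadic polygonal interpolations, and $\sup_{0\le a\le b\le2}|\mathbb B_{a,b}|$ has moments of all orders (see \cite{CQ} and \cite[Chapter 15]{FV}). The diagonal entries are $\frac12(B^i_b-B^i_a)^2$ and the other entries are centered. Let $R=LB+f$, where the matrix $L$ does not depend on time and $f$ has $\mathcal C^1$ paths. Both may be random. The same approximation yields the integral
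\begin{equation}\label{int}
\int_a^bdB_sR_s^\top=(B_b-B_a)R_a^\top+\mathbb B_{a,b}L^\top+\int_a^b(B_b-B_s)\dot f_s^\top ds,
\end{equation}
which is linear in $R$ and additive in the interval. It also yields $\int_0^tdX_sX_s^\top=\Theta S_t+\int_0^tdB_sX_s^\top$.

Let $\kappa_t$ be the supremum of $|B_b-B_a|+|\mathbb B_{a,b}|$ over $0\le a\le b\le t$ with $b-a\le1$. Stationarity and the Borel-Cantelli lemma give $\kappa_t\preceq1$. Cutting $[a,b]\subset[0,t]$ into pieces of length at most one, we get
\begin{equation}\label{basic}
\Big|\int_a^bdB_sR_s^\top\Big|\le\kappa_t(1+b-a)\Big(|L|+\sup_{[a,b]}|R|+\sup_{[a,b]}|\dot f|\Big).
\end{equation}

\paragraph{Small balls.} By Carbery and Wright \cite[Theorem 8]{CaW}, for each $n$ there is a constant $c_n$ such that
\begin{equation}\label{small}
P(|D|\le\varepsilon\,\E|D|)\le c_n\varepsilon^{1/n},\qquad\varepsilon>0,
\end{equation}
whenever $D\ne0$ is a polynomial of degree at most $n$ in any finite number of jointly Gaussian variables. The inequality passes to nonzero $L^1$ limits of such polynomials.

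\paragraph{Decomposition of the solution.} Write $\R^d=E_-\oplus E_0\oplus E_+$ for the spectral subspaces of $\Theta$ associated with negative, zero and positive real parts, and let $P_-,P_0,P_+$ be the spectral projections. Set
\[
Y_t=\int_{-\infty}^te^{\Theta(t-s)}P_-dB_s-\int_t^\infty e^{\Theta(t-s)}P_+dB_s,\qquad\xi=\int_0^\infty e^{-\Theta s}P_+dB_s=-P_+Y_0 .
\]
The process $Y$ is continuous, stationary and Gaussian. The integrand which defines $Y_t$ has Fourier transform $e^{i\lambda t}g(\lambda)$, where $g(\lambda)$ equals $(i\lambda-\Theta)^{-1}$ on $E_-\oplus E_+$ and $0$ on $E_0$. Both $Y$ and $\widetilde Y_t=Y_t-e^{\Theta t}P_-Y_0$ solve
\begin{equation}\label{Yeq}
dY_t=\Theta Y_tdt+(I-P_0)dB_t .
\end{equation}
Their difference is smooth and decays exponentially, and $\sup_{0\le s\le t}|\widetilde Y_s|\preceq1$ by the Borel-Cantelli lemma. Comparing initial values gives $(I-P_0)X_t=e^{\Theta t}\xi+\widetilde Y_t$.

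Let $m(\zeta)=\prod_{i=1}^p(\zeta-\theta_i)$ be the minimal polynomial of $\Theta$ on $E_+$. Thus $\Theta$ is regular if and only if $p=\dim E_+$. Consider the random $d\times p$ matrix
\[K=(\xi,\Theta\xi,\dots,\Theta^{p-1}\xi).\]
Some vector of $E_+$ has minimal polynomial $m$, so some $p\times p$ minor of $K$ is a nonzero polynomial in $\xi$. By (\ref{iso}), $\xi$ has a density on $E_+$. Hence the range $V$ of $K$ has dimension $p$ almost surely.

Let $F$ be the companion matrix of $m$, with $Fe_j=e_{j+1}$ for $j<p$, so that $\Theta K=KF$. Put
\[\phi(s)=e^{Fs}e_1,\qquad G=\int_{-\infty}^0\phi(s)\phi(s)^\top ds .\]
The matrix $G$ is positive definite because $e_1$ is cyclic for $F$. We have obtained
\begin{equation}\label{dec}
X_s=K\phi(s)+P_0X_s+\widetilde Y_s .
\end{equation}

The subspace $W=V\oplus E_0$ is invariant under $\Theta$, and its codimension is $q=\dim E_-+\dim E_+-p$. Let the columns of the $d\times q$ matrix $Q$ be an orthonormal basis of $W^\perp$, and let $A=Q^\top\Theta Q$. Then $Q^\top\Theta=AQ^\top$. Since $E_0\subset W$, the matrix $A$ has no eigenvalue in $i\R$.

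For any real square matrix $A$ without eigenvalues in $i\R$, define
\begin{equation}\label{Phi}
\Phi_A(\lambda)=\big[(i\lambda-A)^*(i\lambda-A)\big]^{-1}=\big[\lambda^2+i\lambda(A-A^\top)+A^\top A\big]^{-1}.
\end{equation}
This matrix is Hermitian and positive definite. Moreover $\Phi_A(-\lambda)=\overline{\Phi_A(\lambda)}$, and $\Phi_A(\lambda)=\lambda^{-2}I+O(|\lambda|^{-3})$ at infinity. Therefore
\[
C(A)=\int_\R\Phi_Ad\mu,\qquad\Omega(A)=\lim_{n\to\infty}\int_{-n}^ni\lambda\Phi_Ad\mu=-\int_\R\lambda\,\mathrm{Im}\,\Phi_A\,d\mu
\]
are well defined real matrices. The first is symmetric positive definite and the second is antisymmetric. Finally, set
\begin{equation}\label{Delta}
\Delta=Q\big(\Omega(A)C(A)^{-1}-A\big)Q^\top,\qquad\Theta_\infty=\Theta+\Delta,
\end{equation}
with $\Delta=0$ if $q=0$. These matrices do not depend on the choice of the basis $Q$. They are deterministic if $\Theta$ is regular, since then $V=E_+$.

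\section{Asymptotic behavior of the least squares estimator}
\subsection{Almost sure limit and consistency of the LSE}
Our first theorem identifies the limit of the LSE for every drift.

\begin{theorem}\label{as}
Let $\Theta$ be any real $d\times d$ matrix. Almost surely, $S_t$ is invertible for large $t$ and
\[\hT\longrightarrow\Theta_\infty\qquad\mbox{as }t\to\infty .\]
If $\Theta$ is regular and has no eigenvalue with negative real part, then $\Theta_\infty=\Theta$. In all other cases $\Theta_\infty\ne\Theta$ almost surely.
\end{theorem}

For example, if $\Theta=\theta I$ with $\theta>0$, then $\Omega(A)=0$ and $\Theta_\infty=\theta\,\xi\xi^\top/|\xi|^2$.

The proof rests on two lemmas, one for the stationary part of $X$ and one for the imaginary eigenvalues. We put $\delta=\frac12\min(H,1-H)$.

\begin{lemma}\label{erg}
Almost surely, as $t\to\infty$,
\[\frac1tQ^\top S_tQ\longrightarrow C(A),\qquad\frac1t\int_0^tdB_sX_s^\top Q\longrightarrow Q\big(\Omega(A)-AC(A)\big).\]
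\end{lemma}

\begin{lemma}\label{neutral}
Let $d_0=\dim E_0$. There are deterministic complex $d_0\times d$ matrices $J_t$ of rank $d_0$, with $J_tP_0=J_t$ and $|J_t|=O(t^{-1/2-2\delta})$, such that $z_s=J_tX_s$, $0\le s\le t$, satisfies
\begin{itemize}
\item[i)] $z_s\preceq t^{-1/2}$;
\item[ii)] $\int_0^tdB_sz_s^*\preceq t^{1/2-\delta}$ and $\int_0^t\widetilde Y_sz_s^*ds\preceq t^{1/2-\delta}$;
\item[iii)] almost surely $\int_0^tz_sz_s^*ds$ is invertible for large $t$, and $\big(\int_0^tz_sz_s^*ds\big)^{-1}\preceq1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{erg}]
By (\ref{dec}), $Q^\top X=Q^\top\widetilde Y$. Birkhoff's theorem gives, along the integers,
\[\frac1t\int_0^tY_sY_s^\top ds\to\E[Y_0Y_0^\top],\qquad\frac1t\int_0^tdB_sY_s^\top\to M:=\E\int_0^1dB_sY_s^\top\quad\mbox{a.s.}\]
By (\ref{basic}), applied on unit intervals, these limits hold along the reals and are unchanged if $\widetilde Y$ replaces $Y$. They are deterministic matrices. It is therefore enough to compute $Q^\top\E[Y_0Y_0^\top]Q$ and $MQ$ for each fixed value of $Q$.

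For such a value let $U=Q^\top Y$. We have $Q^\top g(\lambda)=(i\lambda-A)^{-1}Q^\top$, so $\E[U_0U_0^\top]=C(A)$ by (\ref{iso}). Since $dU=AUds+Q^\top dB$, formula (\ref{int}) gives
\begin{equation}\label{MQ}
MQ=\E[B_1U_0^\top]+\tfrac12\E[(B^1_1)^2]\,Q+\int_0^1\E[(B_1-B_s)U_s^\top]A^\top ds .
\end{equation}
Now replace $B$ by the Gaussian process with stationary increments whose spectral measure is the restriction of $\mu$ to $[-n,n]$, and define $U$ accordingly. As $n\to\infty$, the right-hand side of (\ref{MQ}) converges to its original value, by (\ref{iso}) and dominated convergence. For fixed $n$ the paths are smooth, so this right-hand side equals
\[\E[\dot B_0U_0^\top]=Q\int_{-n}^n\big((i\lambda-A)^{-1}\big)^*d\mu=Q\int_{-n}^n(i\lambda-A)\Phi_Ad\mu .\]
The last expression tends to $Q(\Omega(A)-AC(A))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{neutral}]
Choose a Jordan basis $\ell_{j,k}$ ($j\ge1$, $0\le k<n_j$) of the space of complex row vectors $\ell$ with $\ell P_0=\ell$. Thus
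\[\ell_{j,k}\Theta=i\omega_j\ell_{j,k}+\ell_{j,k-1},\qquad\ell_{j,-1}=0,\qquad\omega_j\in\R .\]
We take $\ell_{j,k}$ real when $\omega_j=0$. Let $h_0=H$ and $h_\omega=\frac12$ for $\omega\ne0$, so that $2\delta\le h_\omega\le1-2\delta$. Let $J_t$ have the rows $t^{-k-h_{\omega_j}-1/2}\ell_{j,k}$. The coordinates of $z$ then satisfy
\begin{equation}\label{zeq}
dz_{j,k}=(i\omega_jz_{j,k}+t^{-1}z_{j,k-1})ds+t^{-k-h_{\omega_j}-1/2}\ell_{j,k}dB_s .
\end{equation}
Put $\beta^\omega_s=\int_0^se^{-i\omega r}dB_r$ and $b^\omega_t(u)=t^{-h_\omega}\beta^\omega_{tu}$ for $u\in[0,1]$. Solving (\ref{zeq}), with $y_{j,-1}=0$, we find
\begin{equation}\label{yeq}
z_{j,k}(s)=t^{-1/2}e^{i\omega_js}y_{j,k}(s/t),\qquad y_{j,k}(u)=\int_0^uy_{j,k-1}(r)dr+t^{-k}\ell_{j,k}b^{\omega_j}_t(u).
\end{equation}

\emph{Proof of i).} The density of $\mu$ is bounded near each $\omega\ne0$, and $\beta^0=B$. Hence, for $a\le s$,
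\begin{equation}\label{var}
\E|\beta^\omega_s-\beta^\omega_a|^2=d\int_\R\frac{4\sin^2((\lambda-\omega)(s-a)/2)}{(\lambda-\omega)^2}\mu(d\lambda)\le c(1+s-a)^{2h_\omega}.
\end{equation}
We use Gaussian tail bounds and the Borel-Cantelli lemma for integer $a$ and $s$, and (\ref{basic}) between consecutive integers. This gives
\begin{equation}\label{beta}
(1+s-a)^{-h_\omega}(\beta^\omega_s-\beta^\omega_a)\preceq1,\qquad0\le a\le s\le t .
\end{equation}
By induction on $k$ in (\ref{yeq}), $y_{j,k}(s/t)\preceq1$, which proves i). We also get $y_{j,k}(s/t)-y_{j,k}(a/t)\preceq t^{-\delta}$ for $|s-a|\le\sqrt t$.

\emph{Proof of ii).} Divide $[0,t]$ into $\lceil\sqrt t\rceil$ intervals of equal length. On such an interval $[a,a']$ write, with $\omega=\omega_j$,
\begin{equation}\label{block}
z_{j,k}(s)=t^{-1/2}e^{i\omega s}y_{j,k}(a/t)+\rho_s,\qquad\rho_s\preceq t^{-1/2-\delta}.
\end{equation}
By (\ref{zeq}), $\rho=LB+f$ with $|L|\le|J_t|$ and $\dot f=i\omega\rho+t^{-1}z_{j,k-1}\preceq t^{-1/2-\delta}$. By (\ref{basic}), the total contribution of the remainders $\rho$ to either integral in ii) is $\preceq t^{1/2-\delta}$.

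For the main terms, (\ref{beta}) gives $\beta^\omega_{a'}-\beta^\omega_a\preceq t^{1/2-\delta}$. The same bound holds for $\int_a^{a'}e^{-i\omega s}\widetilde Y_sds$. Indeed, by (\ref{Yeq}),
\[(\Theta-i\omega)\int_a^{a'}e^{-i\omega s}\widetilde Y_sds=\big[e^{-i\omega s}\widetilde Y_s\big]_a^{a'}-(I-P_0)(\beta^\omega_{a'}-\beta^\omega_a),\]
and $\Theta-i\omega$ is invertible on the complexification of $E_-\oplus E_+$. Each of the $\lceil\sqrt t\rceil$ main terms is thus $\preceq t^{-\delta}$, and ii) follows.

\emph{Proof of iii).} If $\omega_j\ne\omega_{j'}$, the integrals of $e^{i(\omega_j-\omega_{j'})s}$ over intervals are bounded. So (\ref{block}) gives
\begin{equation}\label{cross}
\int_0^tz_{j,k}\overline{z_{j',k'}}\,ds\preceq t^{-\delta}.
\end{equation}
Fix a frequency $\omega$. The corresponding diagonal block of $\int_0^tzz^*ds$ is the Gram matrix in $L^2[0,1]$ of the functions $y_{j,k}$ with $\omega_j=\omega$. Let $D_t\ge0$ be its determinant. We claim that
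\begin{equation}\label{det}
\liminf_{t\to\infty}\E D_t>0 .
\end{equation}

We first show that $b_t^\omega$ converges in law in $L^2[0,1]$ to a process $b$. If $\omega=0$, then $b^0_t$ is a fractional Brownian motion for every $t$. Let $\omega\ne0$, and let $f_1,f_2$ be real step functions on $[0,1]$. The coordinates of $b^\omega_t$ are independent. For each of them, the covariance of $\int f_1db_t^\omega$ and $\int f_2db_t^\omega$ is
\[t\int_\R\widehat f_1(t(\lambda-\omega))\overline{\widehat f_2(t(\lambda-\omega))}\,\mu(d\lambda)\longrightarrow2\pi c_H|\omega|^{1-2H}\int_0^1f_1f_2\,du .\]
Here we used Plancherel's formula and the bound $\widehat f_i(x)=O(1/|x|)$, by which the complement of a neighborhood of $\omega$ contributes $O(1/t)$. The covariance without conjugation is obtained by writing $\lambda+\omega$ in the second factor. It tends to $0$ by the same bound and the Cauchy-Schwarz inequality. Hence the finite-dimensional laws of $b^\omega_t$ converge to those of a nondegenerate Brownian motion $b$ in $\mathbb C^d$. By (\ref{var}), $\E|b_t^\omega(u)-b_t^\omega(u')|^2\le c(|u-u'|+1/t)$. Approximation by step functions then gives convergence in law in $L^2[0,1]$.

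By (\ref{yeq}), $D_t$ converges in law to the Gram determinant $D(b)$ of the $k$-fold primitives of $\ell_{j,0}b$, for $\omega_j=\omega$ and $0\le k<n_j$. The functional $D$ is continuous on $L^2$. Since the $\ell_{j,0}$ are linearly independent, there is a function $b^\circ$, real if $\omega=0$, with $\ell_{j,0}b^\circ(u)=u^{jd}$ for these $j$. The primitives are then monomials of distinct degrees $jd+k$, so $D(b^\circ)>0$. The centered Gaussian law of $b$ has full support in $L^2$ (real-valued if $\omega=0$), because no nonzero continuous linear functional of $b$ has zero variance. Thus $P(D(b)>0)>0$, and Fatou's lemma proves (\ref{det}).

By Riemann approximation, $D_t$ is an $L^1$ limit of Gaussian polynomials of degree at most $2d$. By (\ref{small}), (\ref{det}) and the Borel-Cantelli lemma, $1/D_t\preceq1$ along the sequence $t=2^n$. The entries of the block are $\preceq1$, so its inverse is $\preceq1$ along this sequence. Together with (\ref{cross}), this proves iii) for $t=2^n$. For $2^n\le t\le2^{n+1}$ we have $J_tS_tJ_t^*\ge J_tS_{2^n}J_t^*$, and $J_t$ is obtained by multiplying the rows of $J_{2^n}$ by factors in $[2^{-d-1},1]$. This gives iii) in general.
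\end{proof}

\begin{proof}[Proof of Theorem \ref{as}]
Let $K^+$ be the $p\times d$ matrix which satisfies $K^+K=I$ and vanishes on $E_0\oplus W^\perp$. Define
\[T_t=\begin{pmatrix}e^{-Ft}K^+\\J_t\\t^{-1/2}Q^\top\end{pmatrix},\qquad
T_tX_s=\begin{pmatrix}x_s\\z_s\\u_s\end{pmatrix}=\begin{pmatrix}\phi(s-t)+e^{-Ft}K^+\widetilde Y_s\\J_tX_s\\t^{-1/2}Q^\top\widetilde Y_s\end{pmatrix}.\]
The square matrix $T_t$ is invertible. Indeed, after complexification, a vector in its kernel lies in $W$ by the third block, then in $V$ by the second, and it vanishes by the first. Put
\[\Sigma=T_tS_tT_t^*,\qquad\nu=\int_0^t(dB_s-\Delta\widetilde Y_sds)(T_tX_s)^*,\]
and index the blocks of these matrices by $x,z,u$.

The matrix $e^{-Ft}$ is exponentially small, $\int_0^t|x_s|ds=O(1)$, and $|z_s|+|u_s|\preceq t^{-1/2}$. Lemmas \ref{erg} and \ref{neutral} therefore give, almost surely,
\begin{equation}\label{Sig}
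\Sigma_{xx}\to G,\quad\Sigma_{uu}\to C(A),\quad\Sigma_{zz}^{-1}\preceq1,\quad\Sigma_{xz},\Sigma_{xu}\preceq t^{-1/2},\quad\Sigma_{zu}\preceq t^{-\delta}.
\end{equation}
Hence $\Sigma$ and $S_t$ are invertible for large $t$, and
\begin{equation}\label{inv}
\Sigma^{-1}-\mathrm{diag}\big(\Sigma_{xx}^{-1},\Sigma_{zz}^{-1},\Sigma_{uu}^{-1}\big)\preceq t^{-\delta}.
\end{equation}
Next,
\[\nu_x\preceq1,\qquad\nu_z\preceq t^{1/2-\delta},\qquad\nu_u=o(t^{1/2})\ \mbox{ a.s.}\]
The first bound follows from (\ref{basic}) on unit intervals and the exponential decay of $\phi$ at $-\infty$. The second is Lemma \ref{neutral} ii). The third holds because $t^{-1/2}\nu_u\to Q(\Omega(A)-AC(A))-\Delta QC(A)=0$, by Lemma \ref{erg} and (\ref{Delta}).

Let $\alpha=(\alpha_x,\alpha_z,\alpha_u)=(\hT-\Theta_\infty)T_t^{-1}$. Since $\Delta X=\Delta\widetilde Y$, the definition of the LSE reads
\begin{equation}\label{normal}
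\alpha\Sigma=\nu .
\end{equation}
By (\ref{inv}), $\alpha\preceq t^{1/2}$. Inserting this bound in the off-diagonal terms of the $z$ and $u$ columns of (\ref{normal}), we improve it to
\begin{equation}\label{alpha}
\alpha_z\preceq t^{1/2-\delta},\qquad\alpha_u=o(t^{1/2})\ \mbox{ a.s.}
\end{equation}
Consequently $\hT-\Theta_\infty=\alpha_xe^{-Ft}K^++\alpha_zJ_t+t^{-1/2}\alpha_uQ^\top\to0$ almost surely.

Finally, $q=0$ if and only if $\Theta$ is regular and $E_-=\{0\}$. Suppose that $q\ge1$. The matrix $\Omega(A)C(A)^{-1}$ is similar to the antisymmetric matrix $C(A)^{-1/2}\Omega(A)C(A)^{-1/2}$, so all its eigenvalues lie in $i\R$. No eigenvalue of $A$ does. Thus $\Delta\ne0$.
\end{proof}

\subsection{Asymptotic distribution of the LSE}
In this subsection $E_+\ne\{0\}$, and $(B',Y')$ is an independent copy of $(B,Y)$.

\begin{theorem}\label{matrix}
Let $Z$ be any $\sigma\{B\}$-measurable random vector. As $t\to\infty$,
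\[\big(Z,(\hT-\Theta)e^{\Theta t}K\big)\law(Z,\Lambda),\qquad\Lambda=\int_{-\infty}^0(dB'_s-\Delta Y'_sds)\,\phi(s)^\top G^{-1}.\]
Conditionally on $B$, the matrix $\Lambda$ is centered Gaussian and nondegenerate. If $\Theta$ is regular, then
\[(\hT-\Theta)e^{\Theta t}P_+\law\Lambda K^+P_+ .\]
\end{theorem}

In particular, if $\Theta$ is regular and $E_+=\R^d$, the whole error satisfies $(\hT-\Theta)e^{\Theta t}\law\Lambda K^{-1}$, with $\Lambda$ and $K$ independent.

For a real eigenvalue the limit can be computed in closed form. Recall that $\theta_1,\dots,\theta_p$ are the roots of $m$.

\begin{theorem}\label{cauchy}
Let $\Theta$ be any real matrix with an eigenvalue $\theta>0$, and let $k$ be the size of the largest Jordan block of $\theta$. Let $\widehat\theta_t\in\mathbb C$ be an eigenvalue of $\hT$ nearest to $\theta$. Almost surely there is a real unit vector $w$, unique up to sign, with $w^\top\Theta_\infty=\theta w^\top$, and $w^\top\xi\ne0$. Put
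\[c_\theta=(2\theta)^k\prod_{\theta_i\ne\theta}\Big|\frac{\theta+\theta_i}{\theta-\theta_i}\Big|,\qquad\tau^2=\int_\R\frac{|w^\top(I-\Delta g(\lambda))|^2}{\lambda^2+\theta^2}\,\mu(d\lambda)>0 .\]
Then, with $N\sim\mathcal N(0,1)$ independent of $B$,
\begin{equation}\label{eig}
e^{\theta t}(\widehat\theta_t-\theta)^k\law c_\theta\,\frac{\tau N}{|w^\top\xi|}\qquad\mbox{as }t\to\infty .
\end{equation}
In particular:
\begin{itemize}
\item[i)] if $\Theta$ is regular, the limit is a centered Cauchy variable;
\item[ii)] if $\Theta$ is regular and has no eigenvalue with negative real part, the limit is $c_\theta\,\mathcal C(1)$;
\item[iii)] if $\Theta\Theta^\top=\Theta^\top\Theta$ and $\theta$ has multiplicity $n$, then $k=1$ and the limit is $c_\theta/\sqrt n$ times a Student variable with $n$ degrees of freedom.
\end{itemize}
\end{theorem}

Two more lemmas are needed. The first adapts the asymptotic independence argument of \cite{EN,BEO}. The second is the reason why $H$ disappears from ii) and iii).

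\begin{lemma}\label{mix}
Let $\eta^1_t=\int_{-\infty}^tdB_s\phi(s-t)^\top$ and $\eta^2_t=\int_{-\infty}^tY_s\phi(s-t)^\top ds$. Let $\eta'$ be the pair $(\eta^1_0,\eta^2_0)$ computed from $B'$. Then $(Z,(\eta^1_t,\eta^2_t))\law(Z,\eta')$ for every $\sigma\{B\}$-measurable random vector $Z$.
\end{lemma}

\begin{lemma}\label{filter}
Let $\theta$ be a real root of $m$. Put $r_1(\zeta)=m(\zeta)/(\zeta-\theta)$, $m_+(\zeta)=\prod_{i=1}^p(\zeta+\theta_i)$ and
$\gamma(s)=\phi(s)^\top G^{-1}r_1(F)e_1\mathbf 1_{\{s\le0\}}$. Then
\[|\widehat\gamma(\lambda)|^2=\frac{m_+(\theta)^2}{\lambda^2+\theta^2},\qquad\lambda\in\R .\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{mix}]
Each entry of $(\eta^1_t,\eta^2_t)$ has the form $\int f(s-t)dB_s$ for a fixed $f$, so the pair is Gaussian and its law does not depend on $t$. By (\ref{iso}), the covariance of such an entry with a fixed $B_r$ is the Fourier transform at $t$ of an integrable function. It tends to $0$ by the Riemann-Lebesgue lemma. This proves the lemma when $Z$ is a continuous function of finitely many values of $B$. Every $\sigma\{B\}$-measurable vector is a limit in probability of such functions, and the general case follows.
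\end{proof}

\begin{proof}[Proof of Lemma \ref{filter}]
For $\mathrm{Re}\,\zeta\ge0$ we have $\int_{-\infty}^0e^{\zeta s}\phi(s)ds=(\zeta+F)^{-1}e_1$. Hence
\[\int_{-\infty}^0e^{\zeta s}\gamma(s)ds=\frac{\psi(\zeta)}{m_+(\zeta)}\]
for a polynomial $\psi$ of degree less than $p$. Evaluate this analytic function at $F$ and use the definition of $G$:
\[\psi(F)m_+(F)^{-1}e_1=\int_{-\infty}^0\phi(s)\gamma(s)ds=r_1(F)e_1 .\]
As $e_1$ is cyclic, $m=(\zeta-\theta)r_1$ divides $\psi-r_1m_+$. So $r_1$ divides $\psi$, and a comparison of degrees shows that $\psi=cr_1$ for a constant $c$. Then $\zeta-\theta$ divides $c-m_+$, that is, $c=m_+(\theta)$. We conclude that
\[\widehat\gamma(\lambda)=\frac{m_+(\theta)}{i\lambda-\theta}\cdot\frac{m(i\lambda)}{m_+(i\lambda)} .\]
The last factor has modulus one, because $|m_+(i\lambda)|=|m(-i\lambda)|$ and $m$ has real coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{matrix}]
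We keep the notation of the proof of Theorem \ref{as}. We have $e^{\Theta t}K=Ke^{Ft}$, and $\Delta K$, $J_tK$ and $Q^\top K$ all vanish. Hence
\begin{equation}\label{ax}
(\hT-\Theta)e^{\Theta t}K=\alpha T_tKe^{Ft}=\alpha_x .
\end{equation}
The $x$ column of (\ref{normal}) is
\[\alpha_x\Sigma_{xx}=\nu_x-\alpha_z\Sigma_{zx}-\alpha_u\Sigma_{ux}.\]
In $\nu_x$ and $t^{1/2}\Sigma_{ux}$, replace $x_s$ by $\phi(s-t)$, then $\widetilde Y$ by $Y$, and then $[0,t]$ by $(-\infty,t]$. Each step causes an exponentially small error. So, almost surely,
\[\nu_x=\eta^1_t-\Delta\eta^2_t+o(1),\qquad t^{1/2}\Sigma_{ux}=Q^\top\eta^2_t+o(1).\]
In particular $t^{1/2}\Sigma_{ux}$ is bounded in probability, and $\alpha_u\Sigma_{ux}\to0$ in probability by (\ref{alpha}). By (\ref{Sig}) and (\ref{alpha}), $\alpha_z\Sigma_{zx}\preceq t^{-\delta}$ and $\Sigma_{xx}\to G$. Lemma \ref{mix}, applied to $(Z,\Delta)$, and Slutsky's theorem give the first assertion.

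Let $a\ne0$ be a real $d\times p$ matrix. Given $B$, the variable $\mathrm{tr}(a^\top\Lambda G)$ is centered Gaussian with variance
\[\int_\R\Big|\big(a(i\lambda+F)^{-1}e_1\big)^\top(I-\Delta g(\lambda))\Big|^2\mu(d\lambda).\]
This is positive, since $a(i\lambda+F)^{-1}e_1$ is a nonzero rational function and $g(\lambda)\to0$ at infinity. Finally, if $\Theta$ is regular then $V=E_+$, so $P_+=KK^+P_+$, and we take $Z=K^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
The root $\theta$ of $m$ has multiplicity $k$. For $0\le j\le k$ let
\[r_j(\zeta)=m(\zeta)/(\zeta-\theta)^j,\qquad v_j=r_j(\Theta)\xi=Kr_j(F)e_1 .\]
Then $v_0=0$ and $(\Theta-\theta)v_j=v_{j-1}$. The matrix $\Theta_\infty$ agrees with $\Theta$ on $W=V\oplus E_0$ and is similar to $F$ on $V$. On $\R^d/W$ it induces $\Omega(A)C(A)^{-1}$, whose spectrum lies in $i\R$. So $\Theta_\infty$ has exactly one Jordan block at $\theta$, with chain $v_1,\dots,v_k$. It follows that $w$ is unique up to sign, and that
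\[0\ne w^\top v_k=w^\top r_k(\Theta_\infty)\xi=r_k(\theta)\,w^\top\xi .\]

By Theorem \ref{as}, $\varepsilon_t=\widehat\theta_t-\theta\to0$ almost surely. Choose unit vectors $w_t\in\mathbb C^d$ with $w_t^\top\hT=\widehat\theta_tw_t^\top$ and $w_t^\top w\ge0$. Every limit point of $w_t$ is a left eigenvector of $\Theta_\infty$ for $\theta$, so $w_t\to w$ almost surely. Moreover
\[w_t^\top(\hT-\Theta)v_j=\varepsilon_tw_t^\top v_j-w_t^\top v_{j-1}.\]
Multiplying by $\varepsilon_t^{j-1}$ and summing over $j$, we obtain the exact identity
\begin{equation}\label{tele}
\varepsilon_t^k\,w_t^\top v_k=\sum_{j=1}^k\varepsilon_t^{j-1}w_t^\top(\hT-\Theta)v_j .
\end{equation}
By (\ref{ax}),
\[(\hT-\Theta)v_j=\alpha_xe^{-Ft}r_j(F)e_1=e^{-\theta t}\alpha_x\sum_{l=0}^{j-1}\frac{(-t)^l}{l!}r_{j-l}(F)e_1=O_P(t^{j-1}e^{-\theta t}).\]
Hence (\ref{tele}) gives $\varepsilon_t^k=O_P(t^{k-1}e^{-\theta t})$, and so $t\varepsilon_t\to0$ in probability. The terms with $j\ge2$ in (\ref{tele}) are therefore $o_P(e^{-\theta t})$. By Theorem \ref{matrix},
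\[e^{\theta t}\varepsilon_t^k\law\frac{w^\top\Lambda r_1(F)e_1}{r_k(\theta)\,w^\top\xi}=\frac{\int\gamma(s)\,w^\top(dB'_s-\Delta Y'_sds)}{r_k(\theta)\,w^\top\xi}.\]
Given $B$, the numerator is centered Gaussian. By (\ref{iso}) and Lemma \ref{filter}, its variance is
\[\int_\R|\widehat\gamma(\lambda)|^2\,|w^\top(I-\Delta g(\lambda))|^2\mu(d\lambda)=m_+(\theta)^2\tau^2 .\]
We have $\tau>0$ because $g$ vanishes at infinity. Since $|m_+(\theta)/r_k(\theta)|=c_\theta$, this proves (\ref{eig}).

If $\Theta$ is regular, then $\tau$ is deterministic and $w$ can be chosen deterministic. So $w^\top\xi$ is a nondegenerate centered Gaussian variable independent of $N$, which gives i). In case ii) we also have $\Delta=0$, and $w$ is a left eigenvector of $\Theta$. Then $w^\top\xi=\int_0^\infty e^{-\theta s}w^\top dB_s$ has variance $\int(\lambda^2+\theta^2)^{-1}d\mu=\tau^2$.

In case iii), let $\Pi$ be the orthogonal projection on $\ker(\Theta-\theta)$. It is a polynomial in $\Theta$, so $\Pi\xi\in V$ and $(\Pi\xi)^\top\Delta=0$. By normality, $\Pi\xi$ is also a left eigenvector of $\Theta$. Thus $w=\pm\Pi\xi/|\Pi\xi|$ and again $\tau^2=\int(\lambda^2+\theta^2)^{-1}d\mu$. Finally $|w^\top\xi|=|\int_0^\infty e^{-\theta s}\Pi\,dB_s|$, so $|w^\top\xi|^2/\tau^2$ has the chi-square law with $n$ degrees of freedom.
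\end{proof}

\subsection{Correction of the bias}
We now suppose that $H$ is known and invert formula (\ref{Delta}). Let $\mathcal S^-_n$ (resp.\ $\mathcal S^+_n$) be the open set of real $n\times n$ matrices whose eigenvalues all have negative (resp.\ positive) real part. Let $\Psi_\pm$ be the restriction of $A\mapsto C(A)+\Omega(A)$ to $\mathcal S_n^\pm$. It is injective by Lemma \ref{homeo} below.

Let the columns of $Q_t$ be an orthonormal basis of the span of the eigenvectors of $S_t$ with eigenvalue at most $t\log t$. Put $A_t=Q_t^\top\hT Q_t$, $C_t=t^{-1}Q_t^\top S_tQ_t$ and
\[\Theta_t^\pm=\hT+Q_t\big(\Psi_\pm^{-1}(C_t+A_tC_t)-A_t\big)Q_t^\top .\]
If $Q_t$ is empty or the inverse is undefined, we set $\Theta^\pm_t=\hT$. The maps $\Psi_\pm$ commute with orthogonal conjugation, so the choice of basis is immaterial. For $d=1$ and $\Theta<0$, inverting $\Psi_-$ is the moment method of \cite{HN}.

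\begin{theorem}\label{corr}
If $\Theta$ is regular, then $\Theta^-_t\to\Theta$ almost surely. If $\Theta$ has no eigenvalue with negative real part, regular or not, then $\Theta_t^+\to\Theta$ almost surely. If both conditions hold, then almost surely $\Theta_t^\pm=\hT$ for large $t$.
\end{theorem}

The proof uses the following lemma. Its first step is the monotonicity argument familiar from entropy methods for moment problems, as in \cite{BGL}.

\begin{lemma}\label{homeo}
The map $\Psi_\pm$ is a homeomorphism from $\mathcal S_n^\pm$ onto an open subset of $\R^{n\times n}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{homeo}]
The map is continuous by dominated convergence. By Brouwer's invariance of domain, it suffices to prove that it is injective. Suppose that $A_1$ and $A_2$ have the same image. Taking symmetric and antisymmetric parts, we get $C(A_1)=C(A_2)$ and $\Omega(A_1)=\Omega(A_2)$. By (\ref{Phi}), the Hermitian matrix $R(\lambda)=\Phi_{A_2}^{-1}-\Phi_{A_1}^{-1}$ is affine in $i\lambda$. Since $\Phi_{A_1}-\Phi_{A_2}=\Phi_{A_1}R\,\Phi_{A_2}$, it follows that
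\[0=\lim_{a\to\infty}\int_{-a}^a\mathrm{tr}\big[(\Phi_{A_1}-\Phi_{A_2})R\big]d\mu=\int_\R\big\|\Phi_{A_1}^{1/2}R\,\Phi_{A_2}^{1/2}\big\|_{HS}^2\,d\mu ,\]
where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. Thus $R=0$. This means that $D=A_1-A_2$ is symmetric and that $A_1^\top A_1=A_2^\top A_2$. Hence
\[A_1^\top D+DA_2=A_1^\top(A_1-A_2)+(A_1-A_2)^\top A_2=0 .\]
The spectra of $A_1^\top$ and $-A_2$ are disjoint, so this Sylvester equation forces $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}]
We have $tS_t^{-1}=(\sqrt t\,T_t)^*\Sigma^{-1}(\sqrt t\,T_t)$, and the first two blocks of $\sqrt t\,T_t$ are $O(t^{-2\delta})$. By (\ref{Sig}) and (\ref{inv}),
\[tS_t^{-1}-Q\Sigma_{uu}^{-1}Q^\top\preceq t^{-\delta},\qquad\Sigma_{uu}\to C(A).\]
So $q$ eigenvalues of $tS_t^{-1}$ have positive limits and the others are $o(1/\log t)$. Almost surely, therefore, $Q_t$ has $q$ columns for large $t$ and $Q_tQ_t^\top\to QQ^\top$. With Theorem \ref{as}, this settles the case $q=0$.

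If $q\ge1$, choose the bases so that $Q_t\to Q$. Then $C_t=(Q_t^\top tS_t^{-1}Q_t)^{-1}\to C(A)$, and $A_t\to\Omega(A)C(A)^{-1}$ by Theorem \ref{as}. Hence $C_t+A_tC_t\to C(A)+\Omega(A)$. If $\Theta$ is regular then $A\in\mathcal S_q^-$, and if $E_-=\{0\}$ then $A\in\mathcal S_q^+$. For the corresponding sign, Lemma \ref{homeo} shows that $\Psi_\pm^{-1}(C_t+A_tC_t)$ is defined for large $t$ and tends to $A$. Thus $\Theta_t^\pm\to\Theta_\infty-\Delta=\Theta$.
\end{proof}

\end{document}
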